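# Discrepancy curves can approximate any star-shaped curve: sharp limits for the numerical realization of multi-parameter regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the results of Lu and Pereverzev on the numerical realization of the multi-parameter discrepancy principle can be improved. Let $a$ and $p$ be the indices of their link condition and smoothness assumption. For $p<a$ we construct a single ill-posed problem whose discrepancy curves, along suitable noise levels $\delta\to0$ and after rescaling of the axes, converge to every continuous star-shaped curve. For $1\le p<a$ the number of folds, counted with a fixed tolerance in the discrepancy, is $O(\delta^{-(a-p)/(a+p)})$, and this order is sharp. Nevertheless, with the weight of the identity penalty fixed, the model function iteration never takes the discrepancy below $\sqrt{7/8}$ times its target. This constant is sharp. It becomes $\sqrt{1-n/8}$ when $n\le7$ parameters are updated simultaneously, and zero when $n\ge8$. Finally, for every nonzero solution with $1<p\le a+2$, the iteration needs at least order $\delta^{-(p-1)/(a+1)}$ steps from a fixed starting value.

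## 1. Introduction

In one-parameter Tikhonov regularization the discrepancy is a monotone function of the parameter, and the usual algorithms for the discrepancy principle rely on this. With two penalties $\alpha\|Bx\|^2$ and $\beta\|x\|^2$, the principle defines a curve in the $(\alpha,\beta)$-plane. Lu and Pereverzev [9] proved that all its points give an accuracy of optimal order, under a link condition of index $a$ and a smoothness assumption of index $p\in[1,a]$.

To compute the curve they fix $\beta$ and update $\alpha$ by means of a model function. Their convergence theorem [9, Theorem 3.5] assumes that the line $\beta=\mathrm{const}$ meets the curve exactly once. It states that the iterates either converge or jump below the curve. Three questions remain. Do the assumptions behind the error bound restrict the shape of the curve? How large can the last jump be? How many steps are needed?

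Model functions go back to Kunisch and Zou [8], and their one-parameter theory is developed in [7, 12]. For several parameters, the closest works are [10], on error bounds and Newton-type algorithms for discrepancy curves, and [2], on a modified discrepancy principle realized by model functions. Krylov methods and the selection of a point on the curve are treated in [3, 4]. Convex penalties are treated in [6], where it is also remarked that the mechanism of the multi-parameter model function approach is unclear. If $A^*A$ and $B$ commute, the discrepancy is easily seen to increase in each parameter. For non-commuting operators we know of no earlier description of the possible curves, and of no sharp bound for the number of folds or for the last jump.

In Section 2 we show that for $p<a$ the assumptions of [9] force nothing beyond star-shapedness, up to approximation and rescaling. The form of this statement is borrowed from the theorem of Greenbaum, Pták and Strakoš on GMRES [5]. We then find the sharp order of the number of folds. In Section 3 we show that the iteration cannot jump over any region where the discrepancy is at most $\sqrt{7/8}$ times its target, whatever the shape of the curve. This gives an order-optimal error bound for the computed solution when the discrepancy constant is at least $\sqrt{8/7}$. We also bound the number of steps. Section 4 deals with more than two parameters. Section 5 shows that multiple intersections occur already in numerical differentiation.

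## 2. The shape of discrepancy curves

Let $A:X\to Y$ be a bounded injective operator between real Hilbert spaces, let $y=Ax^\dagger\ne0$, and let the data satisfy $\|y-y^\delta\|\le\delta$. Let $B$ be self-adjoint and strictly positive in $X$. Multiplying $B$ by a constant only rescales $\alpha$, so we assume $B\ge I$. We write $\|x\|_s=\|B^sx\|$.

For $(\alpha,\beta)\in Q:=[0,\infty)^2\setminus\{0\}$ let $x^\delta(\alpha,\beta)$ minimize
$$\Phi(\alpha,\beta;x)=\|Ax-y^\delta\|^2+\alpha\|Bx\|^2+\beta\|x\|^2 .$$
For $\alpha>0$ it is characterized by
$$\langle Ax,Ag\rangle+\alpha\langle Bx,Bg\rangle+\beta\langle x,g\rangle=\langle y^\delta,Ag\rangle,\qquad g\in D(B).\tag{2.1}$$
Put $r=y^\delta-Ax^\delta(\alpha,\beta)$ and $d(\alpha,\beta)=\|r\|$. For $c>1$ the *discrepancy curve* is the set $\{(\alpha,\beta)\in Q: d(\alpha,\beta)=c\delta\}$.

**Assumption A1.** $m\|x\|_{-a}\le\|Ax\|$ for all $x\in X$, where $m,a>0$.

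**Assumption A2.** $\|x^\dagger\|_p\le E$, where $p,E>0$.

By [9, Theorem 2.1], if A1 and A2 hold with $1\le p\le a$, and $d(\alpha,\beta)=c\delta$ with $\alpha,\beta>0$ and $c\ge1$, then
$$\|x^\delta(\alpha,\beta)-x^\dagger\|\le(2E)^{a/(a+p)}\big((c+1)\delta/m\big)^{p/(a+p)}.\tag{2.2}$$

A *star-shaped curve* is a set $\{\rho(\theta)(\theta,1-\theta):0\le\theta\le1\}$ whose *radial function* $\rho$ is continuous and positive.

**Lemma 2.1.** *Let $P=\alpha B^2+\beta I$ and $K=AP^{-1}A^*$. Then $r=(I+K)^{-1}y^\delta$, and the following hold.*

*(i) A change of the data by a vector of norm $\varepsilon$ changes $d$ by at most $\varepsilon$.*

*(ii) If $y^\delta=Ax$ and $Px=A^*w$, then $d\le\|w\|$.*

*(iii) $(\alpha+\beta)(\|y^\delta\|-d)\le\|A\|^2d$.*

*(iv) The function $d$ is continuous on $Q$. If $\|y^\delta\|>c\delta$, then $d$ increases strictly along rays, and the discrepancy curve is star-shaped.*

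*Proof.* The normal equation $Px^\delta=A^*r$ gives $y^\delta=(I+K)r$. Statements (i) and (ii) follow from $K\ge0$, and (iii) follows from $\|K\|\le\|A\|^2/(\alpha+\beta)$.

The operator $K$ is strongly continuous on $Q$, is homogeneous of degree $-1$, and has kernel $N(A^*)$. Hence $d$ is continuous. If $\|y^\delta\|>c\delta$, the spectral theorem shows that on each ray $d$ increases strictly from $\operatorname{dist}(y^\delta,R(A))\le\delta$ to $\|y^\delta\|$. This proves (iv). $\square$

### 2.1. Every star-shaped curve occurs in the limit

The next theorem is a converse of Lemma 2.1(iv). It applies, for example, to any $B$ with eigenvalues $b_k\sim Ck^s$, $s>0$.

**Theorem 2.2.** *Let $B^{-1}$ be compact, and let the eigenvalues $b_1\le b_2\le\cdots$ of $B$ satisfy $b_{k+1}/b_k\to1$. Let $0<p<a$ and $E>0$. There are a space $Y$, a compact injective $A:X\to Y$ with dense range, and a solution $x^\dagger$, satisfying A1 with $m=1$ and A2, which have the following property.*

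*For every $c>1$ and every positive $\rho\in C[0,1]$ there are positive sequences $\delta_j,\lambda_j,\mu_j\to0$ such that, for every fixed $\xi\in Y$ with $\|\xi\|\le1$ and the data $y+\delta_j\xi$,*
$$\delta_j^{-1}\,d\big(\lambda_jt\theta,\ \mu_jt(1-\theta)\big)\longrightarrow ct/\rho(\theta)\tag{2.3}$$
*uniformly for $\theta\in[0,1]$ and $t$ in compact subsets of $(0,\infty)$. In the coordinates $(\alpha/\lambda_j,\beta/\mu_j)$, the radial functions $\rho_j$ of the discrepancy curves therefore converge uniformly to $\rho$. For arbitrary data of noise level $\delta_j$ one still has $\limsup_j\|\rho_j/\rho-1\|_\infty\le1/c$.*

*In addition, for every $b<a$ there is $M_b$ with $\|Ax\|\le M_b\|x\|_{-b}$ for all $x$.*

We first solve the finite-dimensional problem. Two equations carry the whole construction.

**Lemma 2.3.** *Let $g\in C[0,1]$ be positive and let $0<\varepsilon<1$. There are an injective matrix $A_0$, a diagonal matrix $B_0\ge I$ and a vector $x_0\neq0$ such that the discrepancy $d_0$ for the data $A_0x_0$ satisfies*
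$$|d_0(t\theta,t(1-\theta))-tg(\theta)|<\varepsilon,\qquad 0\le\theta\le1,\quad\varepsilon\le t\le1/\varepsilon.\tag{2.4}$$

*Proof.* The functions $f_\nu(\theta)=(1+(\nu^2-1)\theta)^{-1}$, $\nu\ge1$, span a dense subspace of $C[0,1]$. Indeed, expansion in powers of $\nu^2-1$ shows that a measure annihilating all of them has zero moments. Choose $\tilde g=\sum_{i=3}^n\gamma_if_{\nu_i}$ with $\|g-\tilde g\|_\infty<\varepsilon^2/2$, and put $B_0=\operatorname{diag}(1,1,\nu_3,\dots,\nu_n)$. For $\eta>0$ let
$$D=\begin{pmatrix}\eta^{-4}&0\\0&\eta^{-1}\end{pmatrix},\qquad
A_1=D\begin{pmatrix}1&0&\eta\gamma_3&\cdots&\eta\gamma_n\\0&1&\eta&\cdots&\eta\end{pmatrix},\qquad x_0=(\eta^{-3},0,\dots,0)^T .$$

At $(\alpha,\beta)=t(\theta,1-\theta)$ the matrix $P^{-1}$ equals $t^{-1}\operatorname{diag}(1,1,f_{\nu_3}(\theta),\dots,f_{\nu_n}(\theta))$. Hence $I+A_1P^{-1}A_1^*=t^{-1}DGD$, where $G$ is symmetric and
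$$G_{11}=1+O(\eta^2),\qquad G_{22}=1+O(\eta^2),\qquad G_{12}=\eta^2\tilde g(\theta),$$
uniformly on the set in (2.4). Since $A_1x_0=(\eta^{-7},0)^T$, the residual is
$$r=tD^{-1}G^{-1}D^{-1}A_1x_0=\frac{t}{\det G}\,\big(\eta G_{22},\,-\tilde g(\theta)\big)^T .$$
Its norm tends uniformly to $t|\tilde g(\theta)|$ as $\eta\to0$. So (2.4) holds for $A_1$ if $\eta$ is small.

The residual is jointly continuous in the matrices, the data and the parameters, and the parameter set is compact. Therefore (2.4) persists if we append the rows $\zeta I$ to $A_1$ with a small $\zeta>0$. This gives $A_0$. $\square$

Next we combine finite-dimensional examples by a gliding hump argument. Fix an orthonormal eigenbasis of $B$. A *cell* consists of

- a finite index set $J$, whose eigenvectors span a space $X_J$;
- an injective linear map $A_J$ from $X_J$ to a Euclidean space, and a nonzero $x_J\in X_J$;
- a number $\delta>0$ and a parameter set $S\subset Q$.

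The discrepancy of the cell is that of the problem with operators $A_J$, $B|_{X_J}$ and data $A_Jx_J$. We call the cell *$\varepsilon$-small* if $\|A_Jx\|\ge\|x\|_{-a}$ on $X_J$ and
$$\min J>1/\varepsilon,\qquad \|A_J\|\le\varepsilon,\qquad\|x_J\|_p\le\varepsilon,\qquad\delta\le\varepsilon,\qquad\alpha+\beta\le\varepsilon\delta\ \text{ on }S .$$

**Lemma 2.4.** *Let $B^{-1}$ be compact. Let each of the families $\mathcal C_1,\mathcal C_2,\dots$ contain $\varepsilon$-small cells for all $\varepsilon>0$. Then one can choose a cell from each $\mathcal C_j$, with number $\delta_j\to0$, parameter set $S_j$ and discrepancy $d_j$, such that the following holds. There are a compact injective $A$ with dense range and an $x^\dagger\ne0$, satisfying A1 with $m=1$ and A2, whose discrepancy for the exact data satisfies*
$$|d-d_j|\le2^{1-j}\delta_j\quad\text{on }S_j.$$

*Proof.* Suppose that $j-1$ cells with disjoint index sets have been chosen. Their direct sum is finite-dimensional and injective, so its adjoint is onto. By Lemma 2.1(ii), its discrepancy is at most $C_j(\alpha+\beta)$ for some $C_j$. Choose an $\varepsilon_j$-small cell in $\mathcal C_j$, disjoint from the previous ones, where
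$$C_j\varepsilon_j\le2^{-j},\qquad\varepsilon_j\le2^{-j}\min\{1,E,\delta_1,\dots,\delta_{j-1}\}.$$

Let $A$ be the direct sum of the chosen maps and of $B^{-a}$ on the closed span of the unused eigenvectors. Let $Y$ be the closure of its range, and let $x^\dagger$ be the sum of the chosen vectors. Then $A$ is compact, and A1 and A2 hold.

The residual is the orthogonal sum of the residuals of the cells. On $S_j$ the earlier cells contribute at most $C_j\varepsilon_j\delta_j\le2^{-j}\delta_j$. The later ones contribute at most the norm of their data, which is bounded by $\sum_{i>j}\varepsilon_i\le2^{-j}\delta_j$. $\square$

*Proof of Theorem 2.2.* Let $(g_j)$ be dense among the positive continuous functions. For fixed $j$, take $A_0$, $B_0=\operatorname{diag}(\nu_i)$ and $x_0$ from Lemma 2.3 with $g=g_j$ and $\varepsilon=2^{-j}$.

Since $b_{k+1}/b_k\to1$, for large $s$ there are distinct indices $k_1,\dots,k_n$ with $b_{k_i}/s\to\nu_i$ as $s\to\infty$. Let $J$ consist of these indices and identify $X_J$ with $\mathbb R^n$. Fix $w$ with $a+p<w<2a$, and put
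$$\sigma=C_0s^{-a},\qquad\delta=s^{-w},\qquad A_J=\sigma A_0,\qquad x_J=(\delta/\sigma)x_0 .$$
Here $C_0$ is independent of $s$ and so large that $\|A_Jx\|\ge\|x\|_{-a}$ on $X_J$. Put $\lambda=\sigma^2/s^2$ and $\mu=\sigma^2$. Let $S$ consist of the points $(\lambda t\theta,\mu t(1-\theta))$ with $0\le\theta\le1$ and $2^{-j}\le t\le2^j$.

At the parameters $(\lambda\alpha,\mu\beta)$, the substitution $x=(\delta/\sigma)z$ turns the functional of this cell into
$$\delta^2\big(\|A_0(z-x_0)\|^2+\alpha\|s^{-1}Bz\|^2+\beta\|z\|^2\big).\tag{2.5}$$
So for large $s$ its discrepancy differs from $\delta tg_j(\theta)$ by less than $2^{-j}\delta$ on $S$. For large $s$ we also have $\|A_Jx\|\le\|x\|_{-a+1/j}$ on $X_J$. Let $\mathcal C_j$ consist of the cells with these two properties. As $s\to\infty$,
$$\|A_J\|=O(s^{-a}),\qquad\|x_J\|_p=O(s^{a+p-w}),\qquad\sup_S(\alpha+\beta)/\delta=O(s^{w-2a}).$$
All three tend to zero, so Lemma 2.4 applies. The direct sum structure of $A$ gives the bounds with $M_b$.

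Passing to a subsequence with $g_j\to c/\rho$ yields (2.3) for $\xi=0$. If $\xi=Ax$ with $x\in D(B)$, minimality of the Tikhonov solution gives $\|(I+K)^{-1}\xi\|^2\le(\alpha+\beta)\|Bx\|^2$. Such $\xi$ are dense in $Y$, so the contractions $(I+K)^{-1}$ tend strongly to zero as $\alpha+\beta\to0$. This gives (2.3) for every fixed $\xi$.

For arbitrary data, Lemma 2.1(i) shows that the left side of (2.3) changes by at most $1$. Both statements about $\rho_j$ now follow from monotonicity along rays. $\square$

The last assertion of Theorem 2.2 cannot be extended to $b=a$, which is the two-sided condition of Natterer [11].

**Proposition 2.5.** *Suppose that $m\|x\|_{-a}\le\|Ax\|\le M\|x\|_{-a}$ for all $x$, and put $L=M/m$. For points of $Q$ with $\alpha'\le\alpha$ and $\beta'\le\beta$,*
$$d(\alpha',\beta')\le d(L\alpha,L\beta).$$

*Proof.* Write $A=UB^{-a}$ with $m\|z\|\le\|Uz\|\le M\|z\|$. Then $K=UWU^*$ and $K'=UW'U^*$, where $W=B^{-2a}P^{-1}$ and $W'$ are functions of $B$ with $0\le W\le W'$. Hence $K\le K'$, and
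$$\|Kv\|\le M\|W'U^*v\|\le L\|K'v\|\qquad\text{for all }v.$$
It follows that $(I+K/L)^2\le(I+K')^2$. Taking inverses proves the claim. $\square$

In this case no point of a discrepancy curve can exceed another by a factor greater than $L$ in both coordinates. That restriction survives rescaling of the axes and passage to the limit.

### 2.2. The number of folds

Fix $1<c_1<c_2$. We say that there are *$n$ folds* if, for some $\beta>0$ and some $\alpha_0>\alpha_1>\dots>\alpha_{2n}>0$,
$$d(\alpha_k,\beta)\le c_1\delta\quad(k\text{ even}),\qquad d(\alpha_k,\beta)\ge c_2\delta\quad(k\text{ odd}).$$
This horizontal line then meets every discrepancy curve with $c_1<c<c_2$ at least $2n$ times. Let $N(\delta,y^\delta)$ be the supremum of such $n$, and put $\kappa=(a-p)/(a+p)$.

**Theorem 2.6.** *(i) Under A1 and A2 with $1\le p\le a$, there is $C$ such that $N(\delta,y^\delta)\le C\delta^{-\kappa}$ for all sufficiently small $\delta$ and all data of noise level $\delta$.*

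*(ii) Let $1\le p<a$ and $E>0$, and let $B$ be unbounded with compact inverse. Let $\psi>0$ be any function with $\psi(\delta)\to0$ as $\delta\to0$. There are a compact injective $A$ and an $x^\dagger$, satisfying A1 with $m=1$ and A2, and a sequence $\delta_j\to0$, such that for all data of noise level $\delta_j$,*
$$N(\delta_j,y^{\delta_j})\ge\psi(\delta_j)\,\delta_j^{-\kappa}.$$

*Proof.* (i) Suppose that there are $n\ge1$ folds. By continuity we may move $\alpha_0$ and $\alpha_{2n}$ inward until $d=c_1\delta$ at both points. Put
$$x_k=x^\delta(\alpha_k,\beta),\qquad h_k=x_k-x_{k-1},\qquad T=A^*A+\beta I,\qquad Z=B^{-1}TB^{-1}.$$
By (2.1), $Bh_k=\Delta_kv$, where $v=B^{-1}A^*y^\delta$ and $\Delta_k=(Z+\alpha_k)^{-1}-(Z+\alpha_{k-1})^{-1}$. The operators $Z$ and $\Delta_k$ are nonnegative and commute. Therefore $\langle Th_k,h_i\rangle=\langle Z\Delta_kv,\Delta_iv\rangle\ge0$ for all $k,i$. Since $\|Ah_k\|\ge(c_2-c_1)\delta$, we obtain
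$$2n(c_2-c_1)^2\delta^2\le\sum_k\langle Th_k,h_k\rangle\le\langle T(x_{2n}-x_0),x_{2n}-x_0\rangle\le4c_1^2\delta^2+\beta\|x_{2n}-x_0\|^2 .$$
Lemma 2.1(iii) gives $\beta=O(\delta)$, and (2.2) gives $\|x_{2n}-x_0\|^2=O(\delta^{1-\kappa})$. This proves (i).

(ii) For $n\ge1$ put $H=9(c_2+2)\sqrt{2n}$ and $L=H\max\{1,4/(c_1-1)\}$. For $z=(z_0,\dots,z_{2n})$ define
$$\ell(z)=z_0+\frac1{\sqrt{2n}}\sum_{i=1}^{2n}z_i,\qquad
A_0z=\Big(L\ell(z),\ (z_{2i-1}-z_{2i})_{i=1}^n,\ (z_i/L)_{i=1}^{2n}\Big).$$
Then $\|z\|/(3L)\le\|A_0z\|\le3L\|z\|$. Let $z^\dagger=(H,0,\dots,0)$.

For $0\le k\le2n$, minimize $\|A_0(z-z^\dagger)\|^2+\|z\|^2$ subject to $z_i=0$ for $i>k$. The stationarity equations give
$$z_0=L^2(H-\ell(z)),\qquad z_i=\frac{z_0}{(1+L^{-2})\sqrt{2n}}\quad(1\le i\le k),$$
with one exception: if $k$ is odd, then $1+L^{-2}$ is replaced by $2+L^{-2}$ for $i=k$. From $H=z_0/L^2+\ell(z)$ we get $H/3\le z_0\le H$.

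For even $k$ all differences $z_{2i-1}-z_{2i}$ vanish. For odd $k$ one of them equals $z_k$. Thus the residual norm is
$$\text{at most }\ \frac{\sqrt2H}{L}<\frac{c_1-1}2\quad(k\text{ even}),\qquad\text{at least }\ z_k>c_2+2\quad(k\text{ odd}).\tag{2.6}$$

Now replace the constraint by a penalty $\sum_iw_iz_i^2$, where $0\le w_i\le1/R$ for $i\le k$ and $w_i\ge R$ for $i>k$. As $R\to\infty$, the matrix $A_0\operatorname{diag}((1+w_i)^{-1})A_0^*$ tends to the matrix $K$ of the constrained problem, uniformly in such weights. So we can fix $R=R(n)>1$ for which the strict bounds in (2.6) remain true.

Given $\varepsilon>0$ and a large eigenvalue $s$ of $B$, put
$$\delta=\varepsilon s^{-a-p},\qquad n=\lceil\psi(\delta)\delta^{-\kappa}\rceil,\qquad\sigma=3Ls^{-a}.$$
Let $J$ index eigenvalues $s=s_0<s_1<\dots<s_{2n}$ with $s_{i+1}\ge Rs_i$. Define a cell by $A_J=\sigma A_0$, $x_J=(\delta/\sigma)z^\dagger$ and the parameter set
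$$\beta=\sigma^2,\qquad\alpha_k=\sigma^2/(Rs_k^2),\qquad0\le k\le2n .$$
The substitution used in (2.5) produces the weights $w_i=s_i^2/(Rs_k^2)$. Hence the discrepancy of the cell is below $(c_1-1)\delta/2$ for even $k$ and above $(c_2+2)\delta$ for odd $k$.

We have $\|A_Jx\|\ge s^{-a}\|x\|\ge\|x\|_{-a}$ on $X_J$, and $\|x_J\|_p=\varepsilon H/(3L)\le\varepsilon$. For fixed $\varepsilon$ and $s\to\infty$ we have $L^2=O(n)=o(s^{a-p})$. Consequently
$$\|A_J\|\le9L^2s^{-a}\to0,\qquad(\alpha_k+\beta)/\delta\le18L^2s^{p-a}/\varepsilon\to0 .$$
So the cell is $\varepsilon$-small for large $s$.

Apply Lemma 2.4 with every $\mathcal C_j$ equal to the family of all these cells. The other cells and the noise together change the discrepancy on $S_j$ by at most $(1+2^{1-j})\delta_j$. For large $j$ the $n$ folds remain. $\square$

**Remark 2.7.** The limit in (2.3) can take any positive values at finitely many points of a horizontal line, so (2.3) for all $\rho$ forces $N$ to be unbounded. For $p=a\ge1$, Theorem 2.6(i) shows that $N$ is bounded. Thus the restriction $p<a$ in Theorem 2.2 cannot be dropped. Note also that the example in (ii) uses a very wide range of $\alpha$, since the $\alpha_k$ decrease at least geometrically.

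## 3. Limits of the model function iteration

In this section $\beta>0$ is fixed, $\tau=c\delta$ with $c>1$, and $\|y^\delta\|>\tau$. The last condition implies $A^*y^\delta\ne0$, so the regularized solutions are nonzero. Write $x_k=x^\delta(\alpha_k,\beta)$ and $d_k=d(\alpha_k,\beta)$.

The model function of [9] is $\|y^\delta\|^2+C/\alpha+D/(T+\beta)$, with $C=-\alpha_k^2\|Bx_k\|^2$. For fixed $\beta$ it replaces $d(\alpha,\beta)^2$ by $d_k^2+2C(1/\alpha-1/\alpha_k)$. Equating this to $\tau^2$, we can write the update [9, (3.8)] as
$$\alpha_{k+1}=\frac{\alpha_k}{1+q_k},\qquad q_k=\frac{d_k^2-\tau^2}{2\alpha_k\|Bx_k\|^2}.\tag{3.1}$$

### 3.1. How far a step can fall below the target

**Theorem 3.1.** *If $d_k>\tau$, then*
$$d(\alpha,\beta)>\sqrt{7/8}\;\tau\qquad\text{for all }\alpha\in[\alpha_{k+1},\alpha_k].$$
*No larger constant is valid for all problems, even at $\alpha=\alpha_{k+1}$ and for $2\times2$ matrices.*

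*Proof.* Put $h=x^\delta(\alpha,\beta)-x_k$. Subtract the two equations (2.1) and take $g=h$. This gives
$$\|Ah\|^2+\alpha\|Bh\|^2+\beta\|h\|^2=(\alpha_k-\alpha)\langle Bx_k,Bh\rangle\le\alpha\|Bh\|^2+\frac{(\alpha_k-\alpha)^2}{4\alpha}\|Bx_k\|^2 .\tag{3.2}$$
On the given interval, $(\alpha_k-\alpha)^2/\alpha\le\alpha_kq_k^2/(1+q_k)<\alpha_kq_k$. Therefore $\|Ah\|^2<(d_k^2-\tau^2)/8$.

For $0\le\lambda\le1$ and $d\ge\tau$, the Cauchy–Schwarz inequality gives
$$\sqrt{1-\lambda}\;\tau+\sqrt{\lambda(d^2-\tau^2)}\le d.\tag{3.3}$$
With $\lambda=1/8$ we obtain $d(\alpha,\beta)\ge d_k-\|Ah\|>\sqrt{7/8}\,\tau$.

For sharpness, let $u>\tau$ and $v,\varepsilon>0$, and take
$$A=\begin{pmatrix}1&0\\-1/\varepsilon&1/\varepsilon\end{pmatrix},\qquad B=\begin{pmatrix}1&0\\0&\varepsilon^2\end{pmatrix},\qquad y^\delta=y=\begin{pmatrix}u\\(u-v)/\varepsilon^2\end{pmatrix},\qquad\beta=\varepsilon .$$
The normalization of $B$ is immaterial, because $q_k$ is invariant under rescaling. Write $x^\delta=(z_1,z_2/\varepsilon)$ and $r=(u-z_1,r_2)$. The normal equations and the definition of $r_2$ read
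$$r_2=\varepsilon(1+\alpha\varepsilon^3)z_2,\qquad(1+\alpha+\varepsilon)z_1+(1+\alpha\varepsilon^3)z_2=u,\qquad z_2-\varepsilon z_1+\varepsilon^2r_2=u-v .$$
This system is nonsingular at $\varepsilon=0$. Hence, as $\varepsilon\to0$, locally uniformly in $\alpha$,
$$d(\alpha,\beta)\to\Big|u-\frac v{1+\alpha}\Big|,\qquad\|Bx^\delta(\alpha,\beta)\|\to\frac v{1+\alpha}.\tag{3.4}$$

Choose $v^2=(u^2-\tau^2)/2$. Let first $\varepsilon\to0$ and then $\alpha_0\to\infty$. By (3.1), $\alpha_1\to2v^2/(u^2-\tau^2)=1$, and so
$$d_1\to u-\sqrt{(u^2-\tau^2)/8}.$$
For $u=\sqrt{8/7}\,\tau$ the limit is $\sqrt{7/8}\,\tau$. $\square$

Now fix $c_2>c$. Let $k_*$ be the first index with $d_k\le c_2\delta$, and put $k_*=\infty$ if there is none. The next statement allows any number of intersections with the curve.

**Corollary 3.2.** *Let $d_0>\tau$. Suppose that $d(0,\beta)\le\tau$, or that $d(\alpha,\beta)\le\sqrt{7/8}\,\tau$ for some $\alpha\in(0,\alpha_0)$. Then $k_*$ is finite and*
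$$\sqrt{7/8}\;c\delta<d_{k_*}\le c_2\delta .$$
*If also $c\ge\sqrt{8/7}\approx1.07$, and A1 and A2 hold with $1\le p\le a$, then $x_{k_*}$ satisfies the bound (2.2) with $c_2$ in place of $c$.*

*Proof.* Suppose that $k_*=\infty$. Since $\alpha_k\|Bx_k\|^2\le\|y^\delta\|^2$, the numbers $q_k$ are bounded away from zero, and $\alpha_k\to0$. Continuity gives $d(0,\beta)\ge c_2\delta$. Theorem 3.1 gives $d(\alpha,\beta)>\sqrt{7/8}\,\tau$ on $(0,\alpha_0]$. This contradicts the hypothesis.

The bounds on $d_{k_*}$ follow from Theorem 3.1. If $c\ge\sqrt{8/7}$, then $d_{k_*}/\delta\in[1,c_2]$, so (2.2) applies. $\square$

### 3.2. The number of steps

The following lower bound holds for every problem in the class.

**Theorem 3.3.** *Fix $\alpha_0>0$ and $1<c<c_2$.*

*(i) Let A1 and A2 hold with $1<p\le a+2$. There is $C>0$ such that, for all sufficiently small $\delta$, all data of noise level $\delta$ and all $\beta>0$,*
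$$k_*\ge C\,\delta^{-(p-1)/(a+1)}.$$

*(ii) Without A1 and A2, every $k<k_*$ satisfies*
$$k\le1+\frac{8}{1-c^2/c_2^2}\,\frac{\|y^\delta\|}\delta+\log_2\frac{\alpha_0}{\alpha_k}.$$

*(iii) If A1 and A2 hold with $p=a+2$, and $\beta\le(c-1)m\delta/E$, then $k_*$ has the exact order $1/\delta$.*

*Proof.* (i) Put $\vartheta=(p-1)/(a+1)\in(0,1]$. We may assume that $k_*$ is finite. Lemma 2.1(iii) then gives $\alpha_{k_*}+\beta\le C_1\delta$. Here and below, the constants do not depend on $\delta$, $y^\delta$ or $\beta$.

Let $h$ be the difference between the regularized solution for exact data and $x^\dagger$. By (2.1), for any $\alpha>0$,
$$W^2:=\|Ah\|^2+\alpha\|Bh\|^2\le-\alpha\langle Bx^\dagger,Bh\rangle-\beta\langle x^\dagger,h\rangle\le(\alpha+\beta)E\|h\|_{2-p}.$$
The interpolation inequality [1, Proposition 8.19] and A1 give
$$\|h\|_{2-p}\le\|h\|_{-a}^{\vartheta}\|h\|_1^{1-\vartheta}\le m^{-\vartheta}\alpha^{(\vartheta-1)/2}W .$$
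Together with Lemma 2.1(i), this yields
$$d(\alpha,\beta)\le\delta+Em^{-\vartheta}(\alpha+\beta)\,\alpha^{(\vartheta-1)/2}.\tag{3.5}$$

Consider an iterate with $\alpha_k>C_1\delta$. Then $\beta\le\alpha_k\le\alpha_0$, and (3.5) gives $d_k^2\le C_2\alpha_k^{1+\vartheta}$. Taking $g=x^\dagger$ in (2.1), we obtain for small $\delta$
$$\tfrac12\|y\|^2\le\langle y^\delta,y\rangle\le(\|A\|^2+2\alpha_0)E\,\|Bx_k\| .$$
Hence $q_k\le C_3\alpha_k^\vartheta$, and
$$\alpha_{k+1}^{-\vartheta}\le\alpha_k^{-\vartheta}(1+q_k)\le\alpha_k^{-\vartheta}+C_3 .$$
The first $k$ with $\alpha_k\le C_1\delta$ therefore satisfies $(C_1\delta)^{-\vartheta}\le\alpha_0^{-\vartheta}+C_3k$. Since this $k$ is at most $k_*$, (i) follows.

(ii) Among the first $k$ steps, at most $\log_2(\alpha_0/\alpha_k)$ have $q_i>1$. Put $F_i=\Phi(\alpha_i,\beta;x_i)$. By (2.1), $F_i=\langle y^\delta-Ax_i,y^\delta\rangle\le d_i\|y^\delta\|$. By minimality,
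$$F_i-F_{i+1}\ge(\alpha_i-\alpha_{i+1})\|Bx_i\|^2=\frac{d_i^2-\tau^2}{2(1+q_i)}>0 .$$

Let $\eta=(1-c^2/c_2^2)/4$. A step with $q_i\le1$ decreases $F$ by at least $\eta d_i^2\ge\eta\delta^2$. It also increases $1/F$ by at least $\eta d_i^2/F_i^2\ge\eta/\|y^\delta\|^2$. By the second fact, at most $1+\|y^\delta\|/(\eta\delta)$ such steps start with $F_i>\delta\|y^\delta\|$. By the first, at most $\|y^\delta\|/(\eta\delta)$ start with $F_i\le\delta\|y^\delta\|$. Adding the three counts proves (ii).

(iii) Now $\vartheta=1$, and (3.5) gives $d_k\le c\delta+E\alpha_k/m$. Thus $\alpha_k>(c_2-c)m\delta/E$ for $k<k_*$. The claim follows from (i) and (ii). $\square$

**Remark 3.4.** This cost belongs to the update (3.1), and a search along a ray avoids it. With $t=\alpha+\beta$, the spectral theorem shows that on each ray $\log d$ is increasing and 1-Lipschitz in $\log t$. Under A2 with $p\ge1$ we have $d^2\le\delta^2+tE^2$. By this and Lemma 2.1(iii), the set where $c\delta\le d\le c_2\delta$ lies between constant multiples of $\delta^2$ and $\delta$. Its logarithmic length is at least $\log(c_2/c)$. Bisection in $\log t$ therefore reaches it after $O(\log\log(1/\delta))$ linear solves.

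## 4. The case of more than two regularization parameters

Consider the penalty $\sum_{i=1}^l\alpha_i\|B_ix\|^2+\beta\|x\|^2$, with self-adjoint strictly positive $B_i$ and positive parameters. Suppose that the minimizer $x^\delta$ is nonzero and has discrepancy $d>\tau$. The model function update of $\alpha_i$ is
$$\alpha_i'=\frac{\alpha_i}{1+q_i},\qquad q_i=\frac{d^2-\tau^2}{2\alpha_i\|B_ix^\delta\|^2}.\tag{4.1}$$
In [9, (4.3)] it is applied to one parameter at a time. In [9, Algorithm 2] it is applied to all the $\alpha_i$ at once. As before we keep $\beta$ fixed, so our results do not cover the separate updates of $\beta$ proposed in [9].

**Theorem 4.1.** *Let $n$ of the parameters $\alpha_i$ be updated simultaneously by (4.1), with all other parameters unchanged, and let $d'$ be the new discrepancy. If $1\le n\le7$, then*
$$d'>\sqrt{1-n/8}\;\tau .$$
*For every $n\ge1$, the infimum of $d'/\tau$ over all problems and starting parameters is $\sqrt{\max\{1-n/8,0\}}$.*

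*Proof.* Let $h$ be the change of the minimizer. The identity in (3.2) now has one term for each penalty. Estimating the terms separately gives
$$\|Ah\|^2\le\sum_i\frac{(\alpha_i-\alpha_i')^2}{4\alpha_i'}\|B_ix^\delta\|^2<\frac n8\,(d^2-\tau^2).$$
The lower bound follows from (3.3) with $\lambda=n/8$.

For sharpness take $l=n$ and the example of Theorem 3.1, with $B_i=B$ and $\alpha_i=\alpha/n$ for all $i$. The sum $\alpha$ is then updated by (3.1) with $q$ multiplied by $n$. Choose $v^2=n(u^2-\tau^2)/2$. By (3.4), as $\varepsilon\to0$ and then $\alpha\to\infty$, the new sum tends to $1$ and
$$d'\to\Big|u-\sqrt{n(u^2-\tau^2)/8}\Big| .$$
For $n\le7$ take $u=\tau(1-n/8)^{-1/2}$. For $n=8$ let $u\to\infty$. For $n>8$ take $u=\tau(1-8/n)^{-1/2}$. $\square$

## 5. An example from numerical differentiation

The operators of Section 2 were constructed for the purpose. A failure of the single intersection hypothesis also occurs for standard operators, at all small noise levels. No link condition is claimed in this example.

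Let $X=Y=L^2(0,1)$ and
$$Ax(s)=\int_0^sx(t)\,dt,\qquad\|Bx\|^2=\|x\|^2+\|x'\|^2\ \text{ on }H^1(0,1),\qquad x^\dagger(s)=2+\cos\pi s .$$

**Proposition 5.1.** *Let $c>1$. For all sufficiently small $\delta$ and all data of noise level $\delta$, some line $\beta=\mathrm{const}>0$ meets the discrepancy curve at least twice.*

*Proof.* Here $B^2x=x-x''$ with Neumann conditions, and $R(A^*)=\{f\in H^1:f(1)=0\}$. Put $P_\theta=\theta B^2+(1-\theta)I$. Then $(P_\theta x^\dagger)(1)=1-\theta\pi^2$. So $P_\theta x^\dagger\in R(A^*)$ exactly when $\theta=\theta_*:=\pi^{-2}$.

Let $\rho_\delta$ be the radial function of the discrepancy curve. On the ray $\theta_*$, Lemma 2.1(i) and (ii) give $d\le\delta+C(\alpha+\beta)$. Hence $\rho_\delta(\theta_*)\ge(c-1)\delta/C$.

For fixed $\theta\ne\theta_*$ we claim that $\rho_\delta(\theta)=o(\delta)$, uniformly in the data. This is the classical saturation argument (see [1]). If the claim fails, then $r/\rho_\delta(\theta)$ is bounded along some sequence $\delta\to0$ and has a weak limit point $w$. Passing to the limit in
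$$y^\delta=r+AP_\theta^{-1}A^*r/\rho_\delta(\theta)$$
gives $P_\theta x^\dagger=A^*w$, which is impossible.

Now take the line $\beta=(1-\theta_*)\rho_\delta(\theta_*)/2$. Where it meets the ray $\theta_*$ we have $d<c\delta$. For small $\delta$, we have $d>c\delta$ where it meets the rays $\theta=0$ and $\theta=1/2$. Since $0<\theta_*<1/2$, there are at least two intersections. $\square$
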